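# The exact prediction error of exhaustive cross-validated subset selection in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a sparse linear regression model and the subset of regressors that minimizes the $m$-fold cross-validation error among all subsets. Mixed-integer programs for this subset were proposed in the expectation that it predicts better than the best subset selection and needs no sparsity bound. We determine its asymptotic behavior for Gaussian data with any well-conditioned covariance, whenever the ratio of regressors to observations tends to infinity. The optimal cross-validation error tends to zero, and we find its rate and leading constant. The true prediction error tends to $(m+1)\sigma^2$, where $\sigma^2$ is the noise variance. With ten folds it is eleven times the attainable error, regardless of the signal strength. With a fixed ridge parameter the selected model is asymptotically no better than predicting zero.

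**Keywords** Best Subset Selection · Cross-Validation · Overfitting · Second Moment Method · Random Matrices

## 1 Introduction

Let $y=X\beta^0+\epsilon$ be a linear model with $n$ observations and $p$ regressors, few of which matter. In applications such as genetics, $p$ exceeds $n$ by orders of magnitude. The best subset selection (Bertsimas et al. 2016) minimizes the residual sum of squares for each cardinality and validates only the cardinality. Kreber (2019) and Takano and Miyashiro (2020) proposed to validate the subset itself, and showed that one mixed-integer program suffices for this. We ask how well the solution of that program predicts.

### 1.1 Model selection via (MINCV)

Split the observations into $m$ folds of size $\nu=n/m$, so that each training set has size $k=n-\nu$. For $S\subseteq[p]$ let $\hat\beta^{(l)}(S)$ be the least squares fit on the variables in $S$ with fold $l$ removed, and let $r_l(S)\in\mathbb R^\nu$ be its residual on fold $l$. For continuously distributed data the fits are unique exactly when $|S|\le k$. The cross-validation subset selection is

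$$\min_{|S|\le k}\ \mathrm{CV}(S),\qquad \mathrm{CV}(S):=\frac1n\sum_{l=1}^m\|r_l(S)\|^2. \tag{MINCV}$$

We write $\hat\beta(S)$ for the fit on all observations.

Kreber (2019) motivates (MINCV) by two expectations. Validating more subsets should give better predictions, and a sparsity bound should become unnecessary. His evidence is a simulation with $n=2000$ and $p=20$.

### 1.2 Earlier work on overfitting the cross-validation

Experiments show that an intensive search can overfit a validation criterion (Kohavi and John 1997; Reunanen 2003). Cory-Wright and Gómez (2023) raise a related concern about (MINCV), because all folds share one support.

For fixed $p$, cross-validation retains superfluous variables with positive probability (Shao 1993; Zhang 1993). In high dimensions, Feng and Yu (2019) treat restricted lists of candidates. The bounds of Ng (1998) and van der Vaart et al. (2006) involve the logarithm of the number of candidates divided by $n$, which diverges in our setting. The lower bound of Chatterji and Long (2022) for sparse interpolators tends to zero in it. Gamarnik and Zadik (2022) determine the optimal training error for binary coefficients up to a constant factor. To our knowledge, neither the optimal value of (MINCV) nor the prediction error of its solution was known for $p\gg n$.

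### 1.3 Contribution

We prove the following for $p/n\to\infty$.

- The prediction error of the solution of (MINCV) converges to $(m+1)\sigma^2$. The limit depends on neither the covariance, nor the signal, nor the growth of $p/n$.
- We determine the optimal value up to a factor $1+o(1)$, and the size of the solution.
- With any fixed positive ridge parameter, the selected model loses the entire signal.

The second moment method alone yields an optimal subset only with probability $e^{-o(n)}$, and the optimal value is too small for Gaussian concentration to close this gap. Our main technical step closes it by revealing the design along a Brownian motion. Brownian disorder and its connection with overlaps come from Comets and Neveu (1995). The transfer from a planted model follows Achlioptas and Coja-Oghlan (2008), and second moments conditional on the response appear in Gamarnik and Zadik (2022).

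### 1.4 Structure

Section 2 states the results. Section 3 shows what every subset with a very small cross-validation error must look like, and Section 4 proves that such a subset exists. Section 5 combines the two parts and treats the ridge penalty.

## 2 A limit law for the cross-validation subset selection

### 2.1 Data assumptions

The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The eigenvalues of $\Sigma$ lie in $[1/K,K]$. The numbers $K$ and $m\ge2$ are fixed. With $S^0=\operatorname{supp}\beta^0$ and $s=|S^0|$ we assume, as $n\to\infty$,

$$\Lambda:=\log(p/n)\to\infty,\qquad (s+1)\Lambda=o(n).$$

The nonzero entries of $\beta^0$ are arbitrary.

The prediction error of $\beta$ is $\mathrm{PE}(\beta)=\sigma^2+\|\beta-\beta^0\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $\beta^S$ minimize PE among vectors supported on $S$, and put $\sigma_S^2=\mathrm{PE}(\beta^S)\ge\sigma^2$. We write "whp" for "with probability tending to one".

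### 2.2 Main results

**Theorem 2.1** *Let $\hat S$ solve* (MINCV) *up to a factor $1+o(1)$, and put*

$$\tau_*:=m\sigma\Big(\frac{k}{ep}\Big)^{m-1}.$$

*Then, in probability,*

$$\frac{\mathrm{CV}(\hat S)}{\tau_*^2}\to1,\qquad \frac{|\hat S|}{n}\to1-\frac1m,\qquad \frac{\sigma_{\hat S}}{\sigma}\to1,\qquad \frac{\mathrm{PE}(\hat\beta(\hat S))}{\sigma^2}\to m+1.$$

*The last limit also holds for each training fit $\hat\beta^{(l)}(\hat S)$.*

For the ridge version, add $n\lambda\|\beta\|^2$ to every least squares objective and admit all $S\subseteq[p]$. The factor $n$ corresponds to the unit-norm columns used by Kreber (2019).

**Theorem 2.2** *Fix $\lambda>0$ and let $\hat S$ minimize the ridge cross-validation error. Then, in probability,*

$$\frac{\mathrm{CV}(\hat S)}{\mathrm{PE}(0)}\to0,\qquad \frac{\mathrm{PE}(\hat\beta(\hat S))}{\mathrm{PE}(0)}\to1.$$

### 2.3 Remarks

*The optimal subset is worse than an arbitrary one.* Since $\sigma_{\hat S}/\sigma\to1$, the solution captures the whole signal. By Lemma 3.1, a fixed superset of $S^0$ of the same size has prediction error $(m+o(1))\sigma^2$. Optimizing the irrelevant variables adds another $\sigma^2$.

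*The sparsity bound is essential.* Suppose $s\le k_0$ and $k_0\log(ep/k_0)=o(n)$. The restricted isometry property of Gaussian matrices (Baraniuk et al. 2008) gives $\|y-X\beta\|^2=(1+o(1))\,n\,\mathrm{PE}(\beta)$ uniformly over $k_0$-sparse $\beta$, whp. The residual sum of squares is at most $n\,\mathrm{CV}$ by Lemma 3.1, and $\mathrm{CV}(S^0)/\sigma^2\to1$. Hence (MINCV) with the constraint $|S|\le k_0$ has prediction error $(1+o(1))\sigma^2$. So does the best subset of size $k_0$.

### 2.4 Standard tools

We use the following facts (Muirhead 1982; Halko et al. 2011, Section 10). For matrices, $\|\cdot\|$ is the operator norm and $s_{\min}$ is the smallest singular value.

**Proposition 2.3** *Let $Z$ be a standard Gaussian $N\times d$ matrix with $N\ge d$.*

*i) The frame $Z(Z^\top Z)^{-1/2}$ is uniformly distributed and independent of $Z^\top Z$. The determinant of $Z^\top Z$ is a product of independent $\chi^2_N,\dots,\chi^2_{N-d+1}$ variables. For a unit vector $v$ we have $1/(v^\top(Z^\top Z)^{-1}v)\sim\chi^2_{N-d+1}$.*

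*ii) We have $\mathbb P(\|Z\|>3\sqrt N)\le e^{-N/2}$. If $N-d\ge4$ and $t\ge1$, then*

$$\mathbb P\Big(s_{\min}(Z)\le\frac{N-d+1}{et\sqrt N}\Big)\le t^{-(N-d+1)}.$$

If $T$ is a uniform subset of $[N]$ of given size and $w_i\ge1$, Maclaurin's inequality gives

$$\mathbb E\prod_{i\in T}w_i\le\exp\Big(\frac{|T|}{N}\sum_{i=1}^N(w_i-1)\Big). \tag{1}$$

From now on we scale the data so that $\sigma=1$ and take $n$ large. Constants $C,c>0$ depend only on $m$, $K$ and the fixed number $a$ introduced below.

## 3 Bounds for all competitive subsets

Fix $a>0$. We call a set $S$ with $|S|\le k$ *competitive* if $\mathrm{CV}(S)\le a\tau_*^2\sigma_S^2$. We first find the probability that a given set is competitive and then count such sets.

### 3.1 The law of a single subset

Let $|S|=k-j$ and $d=\nu+j$. Write $y-X\beta^S=\sigma_Sg_S$. Then $g_S$ is standard Gaussian and independent of $X_S$. Let $P_S$ be the projector onto the column space of $X_S$.

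The orthogonal complement of this space is uniformly distributed. We may therefore represent it as the column space of a standard Gaussian $n\times d$ matrix $W$. Put $\bar W=W(W^\top W)^{-1/2}$, denote the rows in fold $l$ by $W_l$ and $\bar W_l$, and set

$$\Psi=\sum_{l=1}^m(\bar W_l^\top\bar W_l)^+,\qquad u=\bar W^\top g_S .$$

**Lemma 3.1** *We have $\Psi\succeq I$ and*

$$n\,\mathrm{CV}(S)=\sigma_S^2\,u^\top\Psi u,\qquad \mathrm{PE}(\hat\beta(S))=\sigma_S^2\Big(1+\frac{\|P_Sg_S\|^2}{\chi_S}\Big)$$

*with $\chi_S\sim\chi^2_{d+1}$. The variables $u^\top\Psi u$, $\|P_Sg_S\|^2$ and $\chi_S$ are independent. The first is also independent of $X_S^\top X_S$, and its law depends only on $|S|$.*

*Proof* Removing fold $l$ is equivalent to adding one dummy regressor for each of its observations. The coefficients of the dummies form $r_l(S)$. Projecting out $X_S$ gives $r_l(S)=\sigma_S(\bar W_l^\top)^+u$, which proves the first formula.

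Moreover, $\sigma_S\bar W_lu=\bar W_l\bar W_l^\top r_l(S)$ has norm at most $\|r_l(S)\|$. Summing the squares over $l$ yields $\Psi\succeq I$.

Finally, $\mathrm{PE}(\hat\beta(S))=\sigma_S^2+\|\hat\beta(S)-\beta^S\|_\Sigma^2$. The remaining claims follow from Proposition 2.3 i) for the whitened matrix $X_S\Sigma_{SS}^{-1/2}$ and the independence of orthogonal components of $g_S$. □

Thus $S$ is competitive when $u$ falls into a small ellipsoid. The next lemma controls its volume.

**Lemma 3.2** *Uniformly in $j\le n/\sqrt\Lambda$,*

$$\mathbb E(\det\Psi)^{-1/2}\le e^{o(n)}\,m^{-\nu}\binom n\nu^{-1/2}.$$

*Proof* The space $\mathcal L=\bigcap_l\operatorname{range}(W_l^\top)$ almost surely has dimension $d'=d-mj$. Let the columns of $E$ be an orthonormal basis of it. Put $B=W^\top W$ and $H=\sum_l(W_l^\top W_l)^+$.

For $z\in\mathcal L$ and $v=B^{-1/2}z$ we have $v^\top\Psi v=z^\top Hz$. Since $\Psi\succeq I$, its determinant is at least that of its compression to $B^{-1/2}\mathcal L$. With eigenvalue interlacing this gives

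$$\det\Psi\ge\frac{\det(E^\top HE)}{\det(E^\top B^{-1}E)}\ge\det(E^\top HE)\,\frac{\det B}{\|B\|^{mj}}. \tag{2}$$

Condition on the kernels of the $W_l$. The number $\det(E^\top HE)^{-1/2}$ is the average of $(z^\top Hz)^{-d'/2}$ over the unit sphere of $\mathcal L$. By Proposition 2.3 i), $z^\top Hz=\sum_l1/\xi_l$ with independent $\xi_l\sim\chi^2_{j+1}$. Since $\sum_l1/\xi_l\ge m^2/\sum_l\xi_l$, Stirling's formula gives

$$\mathbb E\det(E^\top HE)^{-1/2}\le m^{-d'}\,\mathbb E\big(\chi^2_{m(j+1)}\big)^{d'/2}=e^{o(n)}m^{-\nu}(d'/e)^{d'/2}.$$

With probability at least $1/2$ we have $\|B\|\le9n$ and $\det B\ge e^{-o(n)}\binom nd d!$. This event is independent of $\Psi$. Taking expectations on it in (2) yields

$$\mathbb E(\det\Psi)^{-1/2}\le e^{o(n)}m^{-\nu}(d'/e)^{d'/2}(9n)^{mj/2}\Big[\binom nd d!\Big]^{-1/2}.$$

The claim follows because $d'+mj=d$ and $j=o(n)$. □

### 3.2 Counting competitive subsets

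**Corollary 3.3** *The expected number of competitive sets is at most $e^{o(n)}(ea)^{\nu/2}(k/n)^{k/2}$, and in particular at most $e^{Cn}$. Whp all of them have size at least $k-n/\sqrt\Lambda$.*

*Proof* Bound the density of $u$ by $(2\pi)^{-d/2}$. A given set is then competitive with probability at most

$$(ena\tau_*^2/d)^{d/2}\,\mathbb E(\det\Psi)^{-1/2}\le(ema\tau_*^2)^{\nu/2}\,\mathbb E(\det\Psi)^{-1/2}.$$

There are at most $e^{-j\Lambda}(ep/k)^k=e^{-j\Lambda}(m/\tau_*)^\nu$ sets of size $k-j$. Since $\Psi\succeq I$, those with $j>n/\sqrt\Lambda$ contribute at most $e^{Cn-n\sqrt\Lambda}$. For the others use Lemma 3.2 and $\binom n\nu=e^{o(n)}m^\nu(n/k)^k$. □

This expectation is dominated by sets for which $g_S$ is unusually short. We show that such sets do not occur, because the vectors $g_S$ are close to a family of subexponential size.

**Lemma 3.4** *For each $\delta>0$, whp every competitive set satisfies $\|P_Sg_S\|^2\ge(1-\delta)n$.*

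*Proof* Fix a small $\eta>0$. For $F\subseteq[p]$ put $c(F)=\Sigma(\beta^0-\beta^F)/\sigma_F$. Then $\|c(F)\|^2\le K$. Regressing the population residual of $F$ on the variables in $F'\supseteq F$ gives

$$K^{-1}\|c(F)_{F'}\|^2\le1-\sigma_{F'}^2/\sigma_F^2\le K\|c(F)_{F'}\|^2. \tag{3}$$

The set $H(F)=\{i:c_i(F)^2\ge\sqrt\Lambda/n\}$ has at most $Kn/\sqrt\Lambda$ elements. Given $S$, define

$$F_0=S\cap S^0,\qquad F_{t+1}=F_t\cup(S\cap H(F_t)).$$

We have $\sigma_{F_0}^2\le1+K\|\beta^0_{S^0\setminus S}\|^2\le K^2\sigma_S^2$. By (3), some $F=F_t$ with $t\le t_0(\eta,K)$ therefore satisfies $\|c(F)_{S\cap H(F)}\|^2\le\eta$. As $S$ varies, the sets $F_0,\dots,F_{t_0}$ range over a deterministic family $\mathcal F$ of size at most $(t_0+1)2^{s+t_0Kn/\sqrt\Lambda}=e^{o(n)}$.

Call $S$ exceptional if $\|c(F)_{S\setminus H(F)}\|^2>\eta$ for some $F\in\mathcal F$. Apply (1) with $w_i=\exp(n\sqrt\Lambda\,c_i(F)^2/2)\le e^{\Lambda/2}$ outside $H(F)$, and $w_i=1$ on $H(F)$. The right side of (1) is $e^{o(n)}$. So the exceptional sets of any given size form a fraction at most $e^{-\eta n\sqrt\Lambda/2+o(n)}$. By Lemma 3.1 and Corollary 3.3, whp none of them is competitive.

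For any other $S$, (3) shows that the chosen $F\subseteq S$ satisfies $\sigma_F^2-\sigma_S^2\le2K\eta\sigma_F^2$. The variable $\|X(\beta^S-\beta^F)\|^2$ has law $(\sigma_F^2-\sigma_S^2)\chi^2_n$ and is a function of $X_S^\top X_S$. It is thus independent of competitiveness. For small $\eta$ we have $\mathbb P(\chi_n^2>n/\sqrt\eta)\le e^{-cn/\sqrt\eta}$, so Corollary 3.3 shows that whp this variable is at most $2K\sqrt\eta\,n\sigma_F^2$ for all competitive $S$.

A union bound gives $\|g_F\|\ge(1-\eta)\sqrt n$ for all $F\in\mathcal F$ whp. Since $\sigma_Sg_S=\sigma_Fg_F-X(\beta^S-\beta^F)$ and $\sigma_F\ge\sigma_S$,

$$\|g_S\|\ge(1-C\eta^{1/4})\sqrt n .$$

Finally, $\|g_S\|^2-\|P_Sg_S\|^2=\|u\|^2\le na\tau_*^2=o(n)$. □

**Theorem 3.5** *Let $\delta>0$ and $I(z)=z-1-\log z$. Whp every competitive set satisfies*

$$1-\delta\le\frac{\|P_Sg_S\|^2}{n}\le1+\log a+\delta,\qquad I(\chi_S/\nu)\le\log a+2\delta,$$

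*and $\|\hat\beta^{(l)}(S)-\hat\beta(S)\|_\Sigma^2\le C\,\mathrm{CV}(S)$ for all $l$. In particular, for $a<1$ there is whp no competitive set.*

*Proof* The first inequality is Lemma 3.4. The Chernoff bound gives

$$\mathbb P(\|P_Sg_S\|^2\ge xn)\le(n/k)^{k/2}e^{-x\nu/2}.$$

By independence and Corollary 3.3, the expected number of competitive sets with this property is at most $e^{o(n)}(ae^{1-x})^{\nu/2}$. Taking $x=1+\log a+\delta$ proves the second inequality.

For the third, take $x=1-\delta$ and multiply by $\mathbb P(I(\chi_S/\nu)>t)\le e^{-t\nu/2+o(n)}$, which holds uniformly in $j\le n/\sqrt\Lambda$.

By Proposition 2.3 ii) and Corollary 3.3, whp every competitive set has $s_{\min}(X_S\Sigma_{SS}^{-1/2})\ge c\sqrt n$. The bound on the training fits now follows from

$$\|X(\hat\beta^{(l)}-\hat\beta)\|^2=\|y-X\hat\beta^{(l)}\|^2-\|y-X\hat\beta\|^2\le\|r_l\|^2. \qquad\square$$

## 4 Existence of a subset attaining the bound

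Fix $a>1$ and a sufficiently small $\delta>0$. The constants $C,c$ do not depend on $\delta$. Put

$$\tau=\sqrt a\,\tau_*,\qquad J=\lceil\delta n/\Lambda\rceil,\qquad \kappa=k-s-J,\qquad \eta=\tau/\Lambda^2,\qquad t_1=1-\eta^2 .$$

Then $J\to\infty$, $s=o(J)$ and $\log(1/\eta)\le C\Lambda$. We look for a set $S^0\cup T$ with $|T|=\kappa$ whose training fits nearly interpolate and whose validation residuals have size $\tau$. We first plant such a set, then estimate pairs of planted sets, and finally remove the planting.

### 4.1 Planted subsets

Subtract from each of the $p'=p-s$ irrelevant regressors its population regression on the relevant ones, and rescale it to variance one. The resulting covariance $\Gamma$ has unit diagonal and eigenvalues in $[K^{-2},K^2]$. The resulting columns form a matrix $G\Gamma^{1/2}$. Here $G$ is standard Gaussian and independent of $\epsilon$ and of the whitened relevant columns $X_0$.

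Let $E_T\subseteq\mathbb R^{p'}$ be spanned by the columns of $\Gamma^{1/2}$ indexed by $T$. Then $\mathrm{CV}(S^0\cup T)$ depends only on $\epsilon$ and on the space $\operatorname{range}(X_0)+GE_T$.

Choose $b=b(\delta)\ge3$ with $\mathbb P(|N(0,1)|\le b)^m\ge e^{-\delta}$. Draw $\omega=(T,A,\rho)$ as follows. The set $T$ is a uniform $\kappa$-subset of the irrelevant variables. The matrix $A\in\mathbb R^{p'\times m}$ vanishes outside the rows in $T$. In these rows its entries are independent standard Gaussians conditioned on $[-b,b]$. The vector $\rho\sim N(0,I_n)$ is independent of the rest.

**Lemma 4.1** *Whp the following hold.*

*i) On each fold, the Gram matrix of $[X_0\ \epsilon\ \rho]$ is $\nu(I+o(1))$ in operator norm.*

*ii) $\|\Gamma_{TT}-I\|_F^2\le ne^{-\Lambda/2}$, $\ \|A^\top(\Gamma-I)A\|\le\sqrt n$, and $\frac\kappa2I\preceq A^\top\Gamma A\preceq2\kappa I$.*

*iii) Each column of $\Gamma A$ is a sum $f+f'$ with $\|f\|_\infty\le8b$, $\|f\|^2\le Cn$ and $\|f'\|^2\le ne^{-\Lambda}$.*

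*iv) For every unit vector $z$, fewer than $J$ indices $i\in T$ satisfy $|(Az)_i|\le(J/n)^2$.*

*Proof* Part i) is standard, as $s=o(n)$. Part ii) follows from the law of large numbers for $A^\top A$, Markov's inequality and

$$\mathbb E\|A^\top(\Gamma-I)A\|_F^2\le C\,\mathbb E\|\Gamma_{TT}-I\|_F^2\le Cne^{-\Lambda}.$$

Let $\alpha$ be a column of $A$ and let $v$ be a fixed vector. From (1) and $\cosh x-1\le x^2e^{|x|}$ we get

$$\mathbb E e^{t\langle v,\alpha\rangle}\le\exp\big(e^{-\Lambda}t^2b^2\|v\|^2e^{|t|b\|v\|_\infty}\big). \tag{4}$$

Take a row of $\Gamma$ as $v$, and $t=\pm\Lambda/(2b)$. This gives $\mathbb P(|(\Gamma\alpha)_i|>x)\le4e^{-\Lambda x/(2b)}$. The entries exceeding $8b$ in absolute value therefore have an expected sum of squares at most $Cb^2ne^{-3\Lambda}$. Together with ii), this proves iii).

For iv), use a net of the unit sphere with mesh $(J/n)^2/(b\sqrt m)$. The failure probability is at most

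$$(Cbn^2/J^2)^m\binom\kappa J(CJ^2/n^2)^J\to0. \qquad\square$$

We now condition on $(X_0,\epsilon)$. Whp the conditional probability of i)–iv) is at least $1/2$. Let $\pi$ be the law of $\omega$ given these four properties.

To each $\omega$ we attach an orthonormal $m$-frame in $E_T$,

$$O=\Gamma^{1/2}A(A^\top\Gamma A)^{-1/2},$$

and a target $M\in\mathbb R^{n\times m}$ for $GO$. Choose $h_1,\dots,h_m\in\mathbb R^{m-1}$ with $\langle h_l,h_{l'}\rangle=1_{\{l=l'\}}-1/m$. For an observation $i$ in fold $l$, the $i$-th row of $M$ is

$$(\epsilon_i/\sqrt m,\ 0)+\rho_iw_l,\qquad w_l=(-\tau m^{-3/2},\ h_l).$$

Put $c_l=(\sqrt m,-\tau h_l)$, and let $\rho^{(l)}$ equal $\rho$ on fold $l$ and zero elsewhere. Direct computation and i) give

$$Mc_l=\epsilon-\tau\rho^{(l)},\qquad |\det(w_1,\dots,w_m)|=\frac\tau m,\qquad \|M\|_F^2=(1+o(1))n. \tag{5}$$

Let $G_t$ be an $n\times p'$ matrix of independent standard Brownian motions. Scaling does not change $GE_T$, so we may replace $G$ by $G_{t_1}$. With $\varphi_v$ the $N(0,vI)$ density on $\mathbb R^{n\times m}$, define

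$$L_t(\omega)=\frac{\varphi_{1-t}(M-G_tO)}{\varphi_1(M)},\qquad Z_t=\int L_t\,d\pi\qquad(0\le t\le t_1).$$

Both are martingales with mean one. The measure $\mathbb P^\omega$ with density process $L_t(\omega)$ conditions on $G_1O=M$. Under it, $G_tO\sim N(tM,t(1-t)I)$, while $G_t(I-OO^\top)$ is independent of $G_tO$ and keeps its law.

**Lemma 4.2** *Uniformly in $\omega$ satisfying i)–iv), we have $\mathrm{CV}(S^0\cup T)\le(1+o(1))\tau^2$ with $\mathbb P^\omega$-probability $1-o(e^{-J})$.*

*Proof* Under $\mathbb P^\omega$ the column space is spanned by

$$D=[X_0,\ M+\eta t_1^{-1/2}N_1,\ N_2],$$

where $N_1,N_2$ are independent standard Gaussian matrices with $m$ and $\kappa-m$ columns. Outside an event of probability $e^{-cn}$, their norms are at most $3\sqrt n$.

Remove fold $l$ and call the remaining matrix $D_{-l}$. We have $\sum_{l'\ne l}h_{l'}h_{l'}^\top=I-h_lh_l^\top\succeq I/m$. By i), the first $s+m$ columns of $D_{-l}$ therefore have smallest singular value at least $c\sqrt n$.

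Projecting these columns out of the others leaves a standard Gaussian matrix with $J$ more rows than columns. By Proposition 2.3 ii), its smallest singular value is at least $cJ/\sqrt n$, except with probability $e^{-2J}$. Inverting the resulting block triangular form gives $\|D\|/s_{\min}(D_{-l})\le Cn/J$.

By (5), the coefficient vector $(0,c_l,0)$ fits $\epsilon$ with residual $\tau\rho^{(l)}$ plus a vector of norm at most $C\eta\sqrt n$. Only the latter is present on the training rows. Hence $r_l$ differs from $\tau\rho$ on fold $l$ by at most $C\eta\sqrt n\cdot n/J=o(\tau\sqrt n)$. Finally, $\|\rho\|^2=(1+o(1))n$. □

### 4.2 Bounds for pairs of planted subsets

Call $\omega,\omega'$ *close* if $|T'\setminus T|<2J$, and *distant* otherwise. Their overlap is $R=O^\top O'$.

**Lemma 4.3** *For all $t\le t_1$,*

$$\mathbb E\iint_{\rm close}L_t(\omega)L_t(\omega')\,d\pi\,d\pi\le e^{-3\delta n}.$$

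*Proof* Fix $T$. On the event ii), the density of $\Gamma^{1/2}A$ relative to a standard Gaussian matrix with columns in $E_T$ is at most

$$e^{\delta n}(\det\Gamma_{TT})^{-m/2}\exp\big(\tfrac12\operatorname{tr}A^\top(\Gamma-I)A\big)\le e^{2\delta n}.$$

Here we used $\log\det\Gamma_{TT}\ge-C\|\Gamma_{TT}-I\|_F^2$. The contribution of $T$ to $Z_t$ is thus at most $2e^{2\delta n}\binom{p'}\kappa^{-1}\bar Z_{T,t}$. The martingale $\bar Z_{T,t}$ integrates $L_t$ over a uniform frame $O$ in $E_T$ and over Gaussian $\rho$ restricted to i). Its second moment does not depend on $T$ and is largest at $t=t_1$.

Fix $(O,\rho)$ and $O'$. The expectation $\mathbb E[L_{t_1}(\omega)L_{t_1}(\omega')]=\mathbb E^\omega L_{t_1}(\omega')$ is a Gaussian density at $M'$, divided by $\varphi_1(M')$. This Gaussian has independent rows with covariance

$$V=I-t_1^2R^\top R .$$

By i) and (5), the density of $\rho'$ divided by $\varphi_1(M')$ is at most $(2\pi)^{n(m-1)/2}e^{o(n)}$. Integrating the density of one row along a line with direction $w_l$ gives at most

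$$(2\pi)^{-(m-1)/2}(\det V)^{-1/2}(w_l^\top V^{-1}w_l)^{-1/2}.$$

Hadamard's inequality and (5) give $\prod_lw_l^\top V^{-1}w_l\ge(\tau/m)^2/\det V$. Multiplying over the rows, we obtain

$$\mathbb E\bar Z_{T,t_1}^2\le e^{o(n)}(m/\tau)^\nu\ \mathbb E_{O'}(\det V)^{-k/2}.$$

Since $V\succeq I-R^\top R$ and $V\succeq\eta^2I$,

$$(\det V)^{-k/2}\le\eta^{-m(k-\kappa+2m)}\det(I-R^\top R)^{-(\kappa-2m)/2}.$$

The first factor is at most $e^{C\delta n}$. The determinant on the right has Wilks' distribution (Muirhead 1982): it is a product of independent $\mathrm{Beta}\big(\frac{\kappa-m-i}2,\frac m2\big)$ variables, $0\le i<m$. So the second factor has expectation at most $Cn^{m^2/2}$. Hence $\mathbb E\bar Z_{T,t}^2\le e^{C\delta n}(m/\tau)^\nu$.

Each $T$ has at most $e^{C\delta n}$ close sets $T'$, and $\binom{p'}\kappa\ge e^{-C\delta n}(m/\tau_*)^\nu$. By the Cauchy–Schwarz inequality, the integral in the lemma has expectation at most $e^{C\delta n}a^{-\nu/2}$. This is at most $e^{-3\delta n}$ for small $\delta$. □

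**Lemma 4.4** *Let $\theta=\Lambda/(384mb^2)$. For all $t\le t_1$, the variable*

$$Y_t=\iint_{\rm distant}e^{\theta n\|R\|}L_t(\omega)L_t(\omega')\,d\pi\,d\pi$$

*satisfies $\mathbb EY_t\le C\exp(ne^{-\Lambda/3})$.*

*Proof* Let $\omega,\omega'$ be distant and let $z$ be a unit vector. By ii) and iv), the squared distance of $O'z$ from $E_T$ is at least $cJ(J/n)^4/\kappa$. Therefore $1-\|R\|^2\ge\Lambda^{-6}$.

The expectation $\mathbb E[L_t(\omega)L_t(\omega')]$ is the joint density at $(M,M')$ of two standard Gaussian matrices with rowwise cross-covariance $tR$, divided by the product of the marginal densities. For two scalars with correlation $\gamma\ge0$, this ratio is at most $(1-\gamma^2)^{-1/2}e^{\gamma(x^2+x'^2)/2}$. A singular value decomposition of $R$ and (5) give

$$\mathbb E[L_t(\omega)L_t(\omega')]\le(1-\|R\|^2)^{-mn/2}e^{Cn\|R\|}\le e^{Cn\|R\|\log\Lambda}\le e^{\theta n\|R\|}.$$

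It remains to integrate $e^{2\theta n\|R\|}$. By ii) and $n\le3\kappa$,

$$2\theta n\|R\|\le\frac{\Lambda}{32b^2}\max_{\alpha,\alpha'}|\langle\Gamma\alpha,\alpha'\rangle|,$$

where $\alpha,\alpha'$ range over the columns of $A,A'$. Split $\Gamma\alpha=f+f'$ as in iii). Then $|\langle f',\alpha'\rangle|\le bne^{-\Lambda/2}$.

For $f$, remove the conditioning on $\omega'$ at the cost of a factor $2$, and apply (4) with parameter $\pm\Lambda/(32b^2)$. The result is at most $\exp(C\Lambda^2ne^{-3\Lambda/4})$. Summing over the $2m^2$ choices of columns and sign proves the lemma. □

### 4.3 From pairs to high probability

**Lemma 4.5** *Whp $Z_{t_1}\ge e^{-J}$.*

*Proof* Write $\langle\cdot\rangle_t$ for the average over independent $\omega,\omega'$ with law $L_t\,d\pi/Z_t$, and put $U=(M-G_tO)/(1-t)$. Itô's formula gives $dL_t=L_t\operatorname{tr}(OU^\top dG_t)$. Hence $\log Z_t$ is a martingale minus $\frac12\int_0^tq_v\,dv$, where

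$$q_t=\|\langle UO^\top\rangle_t\|_F^2\le\big\langle\|R\|\,\|U\|_F\|U'\|_F\big\rangle_t\le\big\langle\|R\|\,\|U\|_F^2\big\rangle_t .$$

The martingale is square integrable, because $M$ is bounded and $t\le t_1<1$.

Let $\zeta$ be the first time at which $Z_t=e^{-\delta n}$, or $t_1$ if there is none. Put

$$\phi(t)=-\mathbb E\log Z_{t\wedge\zeta}=\frac12\int_0^t\mathbb E[q_v1_{\{v<\zeta\}}]\,dv .$$

Since $\mathbb EZ_{t\wedge\zeta}=1$, we have

$$\mathbb E\log_+(1/Z_{t\wedge\zeta})\le\phi(t)+1. \tag{6}$$

For any constant $C_0$,

$$(1-t)q_t\le\big\langle((1-t)\|U\|_F^2-C_0n)_+\big\rangle_t+C_0n\langle1_{\rm close}\rangle_t+C_0n\langle\|R\|1_{\rm distant}\rangle_t .$$

We bound the expectations of these three terms on $\{t<\zeta\}$, where $1/Z_t\le e^{\delta n}$.

Under $\mathbb P^\omega$ we have $\sqrt{1-t}\,U=\sqrt{1-t}\,M-\sqrt t\,N$ with $N$ standard Gaussian. For large $C_0$, the first term therefore contributes at most $e^{\delta n}e^{-n}$. By Lemma 4.3, the second contributes at most $C_0ne^{-\delta n}$. Both bounds are $o(1/\Lambda)$.

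For the third term, Jensen's inequality gives

$$\theta n\langle\|R\|1_{\rm distant}\rangle_t\le\log(1+Y_t/Z_t^2)\le\log(1+Y_t)+2\log_+(1/Z_t).$$

Put $\Delta=1+ne^{-\Lambda/3}$. Lemma 4.4 and (6) now yield

$$\phi'(t)\le\frac{C}{\theta(1-t)}\big(\Delta+\phi(t)\big)$$

for almost every $t$. The coefficient has a bounded integral, since

$$\int_0^{t_1}\frac{dt}{\theta(1-t)}=\frac{2\log(1/\eta)}\theta\le Cb^2 .$$

Gronwall's inequality gives $\phi(t_1)=O(\Delta)=o(J)$. By (6) and Markov's inequality, whp $Z_\zeta\ge e^{-J}>e^{-\delta n}$. On this event $\zeta=t_1$. □

**Theorem 4.6** *Whp the optimal value of* (MINCV) *is at most $(1+o(1))\tau_*^2$.*

*Proof* Let $\mathcal B$ be the event that no set $S^0\cup T$ satisfies the bound of Lemma 4.2. By Lemmas 4.2 and 4.5,

$$\mathbb P(\mathcal B)\le\mathbb P(Z_{t_1}<e^{-J})+e^J\,\mathbb E[Z_{t_1}1_{\mathcal B}]=o(1)+e^J\int\mathbb P^\omega(\mathcal B)\,d\pi=o(1).$$

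Since $\tau^2=a\tau_*^2$ and $a>1$ was arbitrary, the claim follows. □

## 5 Prediction error of the selected model

### 5.1 Least squares fits

*Proof of Theorem 2.1* Theorem 3.5 with $a<1$ and Theorem 4.6 give, whp,

$$(1-o(1))\,\tau_*^2\sigma_{\hat S}^2\le\mathrm{CV}(\hat S)\le(1+o(1))\,\tau_*^2 .$$

As $\sigma_{\hat S}\ge1$, both $\sigma_{\hat S}$ and $\mathrm{CV}(\hat S)/\tau_*^2$ tend to one.

For every $a>1$ the set $\hat S$ is whp competitive, so Corollary 3.3 gives its size. Letting $a\downarrow1$ and $\delta\downarrow0$ in Theorem 3.5 gives $\|P_{\hat S}g_{\hat S}\|^2/n\to1$ and $\chi_{\hat S}/\nu\to1$. By Lemma 3.1,

$$\mathrm{PE}(\hat\beta(\hat S))\to1+n/\nu=m+1 .$$

The last bound of Theorem 3.5 transfers this limit to the training fits. □

The same argument applies to a solver that stops with a relative gap.

**Corollary 5.1** *Let $a>1$ and let $z_a>1$ solve $z-1-\log z=\log a$. Whp every subset within a factor $a$ of the optimum of* (MINCV) *has prediction error at least $(1+m/z_a-o(1))\sigma^2$.*

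*Proof* By Theorem 4.6, these subsets are whp competitive for every factor larger than $a$. Apply Theorem 3.5 and Lemma 3.1. □

For ten folds and a cross-validation error within 5% of the optimum, this lower bound exceeds $8.4\sigma^2$.

### 5.2 Ridge fits

*Proof of Theorem 2.2* In this proof constants may depend on $\lambda$. Condition on $y$. With $\bar y=y/\|y\|$ and $z=X^\top\bar y$, write $X=\bar yz^\top+\Xi$. Then $\Xi$ is independent of $z$, and it is the projection of a centered Gaussian matrix with independent rows of covariance at most $KI$.

The coordinates of $z$ outside $S^0$ are Gaussian with covariance at least $I/K$. They can therefore be written as an independent $N(0,I/K)$ vector plus a remainder. For any fixed $b$, whp at least $n$ of them exceed $b$ in absolute value, because $p/n\to\infty$. Let $S$ consist of the first $n$ such coordinates. Whp $\|\Xi_S\|\le C\sqrt n$.

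The vector $\gamma=\|y\|z_S/\|z_S\|^2$ satisfies $\sqrt n\|\gamma\|\le\|y\|/b$ and $y-X_S\gamma=-\Xi_S\gamma$. Comparing ridge objectives shows that each training fit $\beta$ has a training residual of norm at most $C\|y\|/b$, and that $\sqrt n\|\beta\|\le C\|y\|/b$. Now

$$y-X_S\beta=(\|y\|-z_S^\top\beta)\,\bar y-\Xi_S\beta,$$

and whp $\bar y$ has norm at least $1/2$ on every training set. Hence the whole residual has norm at most $C\|y\|/b$. Since $b$ is arbitrary and $\|y\|^2/(n\,\mathrm{PE}(0))\to1$, we obtain $\mathrm{CV}(\hat S)/\mathrm{PE}(0)\to0$.

Let $H$ be the ridge hat matrix of $\hat S$, so that $0\preceq H\preceq I$. On fold $l$ the residual of the full fit $\hat\beta$ equals $(I-H_{ll})r_l$. Thus $\|y-X\hat\beta\|^2\le n\,\mathrm{CV}(\hat S)$. The normal equations give

$$n\lambda\|\hat\beta\|^2=\langle y-X\hat\beta,X\hat\beta\rangle\le\sqrt{n\,\mathrm{CV}(\hat S)}\,\|y\| .$$

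Therefore $\|\hat\beta\|_\Sigma^2/\mathrm{PE}(0)\to0$, which proves the theorem. □

## 6 Conclusion

We determined what the exhaustive cross-validation subset selection returns when $p/n\to\infty$. With least squares fits it selects almost as many variables as a training set has observations. It reports an error of order $(n/p)^{2(m-1)}\sigma^2$ and incurs the error $(m+1)\sigma^2$, so more folds make it worse. With a fixed ridge parameter it predicts like the empty model. No choice from a fixed finite grid of ridge parameters avoids both outcomes, whereas a suitable sparsity bound restores the optimal limit $\sigma^2$.

The results are asymptotic and rely on Gaussian data. They do not cover a bounded ratio $p/n$, and thus do not contradict the simulations of Kreber (2019). The exact prediction error for a fixed ratio $p/n$, and for leave-one-out cross-validation, remains open.

## References

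Achlioptas D, Coja-Oghlan A (2008) Algorithmic barriers from phase transitions. In: Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, pp 793–802

Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. Constructive Approximation 28(3):253–263

Bertsimas D, King A, Mazumder R (2016) Best subset selection via a modern optimization lens. The Annals of Statistics 44(2):813–852

Chatterji NS, Long PM (2022) Foolish crowds support benign overfitting. Journal of Machine Learning Research 23(125):1–12

Comets F, Neveu J (1995) The Sherrington-Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. Communications in Mathematical Physics 166(3):549–564

Cory-Wright R, Gómez A (2023) Efficient cross-validation for sparse linear regression. ArXiv e-prints 2306.14851

Feng Y, Yu Y (2019) The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. Statistica Sinica 29:1607–1630

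Gamarnik D, Zadik I (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. The Annals of Statistics 50(2):880–903

Halko N, Martinsson PG, Tropp JA (2011) Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53(2):217–288

Kohavi R, John GH (1997) Wrappers for feature subset selection. Artificial Intelligence 97(1–2):273–324

Kreber D (2019) A mixed-integer optimization approach to an exhaustive cross-validated model selection for regression. Preprint, Trier University

Muirhead RJ (1982) Aspects of Multivariate Statistical Theory. John Wiley & Sons

Ng AY (1998) On feature selection: Learning with exponentially many irrelevant features as training examples. In: Proceedings of the 15th International Conference on Machine Learning, pp 404–412

Reunanen J (2003) Overfitting in making comparisons between variable selection methods. Journal of Machine Learning Research 3:1371–1382

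Shao J (1993) Linear model selection by cross-validation. Journal of the American Statistical Association 88(422):486–494

Takano Y, Miyashiro R (2020) Best subset selection via cross-validation criterion. TOP 28(2):475–488

van der Vaart AW, Dudoit S, van der Laan MJ (2006) Oracle inequalities for multi-fold cross validation. Statistics & Decisions 24(3):351–371

Zhang P (1993) Model selection via multifold cross validation. The Annals of Statistics 21(1):299–313
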